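# Gross Substitutes with k-wise Dependencies: Near-Linear Elicitation for Every Constant k

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conitzer, Sandholm and Santi showed that a k-wise dependent valuation on m items can be elicited with $O(m^k)$ value queries, and that elicitation takes super-polynomially many queries as soon as k grows with m. We study how far these bounds can be improved when the valuation satisfies the gross substitutes condition.

We prove that $k^{O(k)}\,m\log m$ adaptive, exactly answered value queries suffice if computation is unrestricted, and that $2^km/(4k^2)$ are necessary. Thus the exponent of m drops from k to 1. Polynomial elicitation is possible for $k=O(\log m/\log\log m)$ and impossible for $k=\omega(\log m)$. The same bounds hold for gross substitutes and complements, even when the partition of the items is unknown. For constant k and gross substitutes, we also give a randomized polynomial-time elicitor that asks $O(m\log^{k+1}m)$ queries.

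The upper bounds reflect a structural fact: for constant k, these classes have dimension $\Theta(m)$. If the gross substitutes inequality is relaxed by any factor $1+\eta$, then $\Theta(m^k)$ queries are needed again.

## 1 Introduction

**Background.** Conitzer, Sandholm and Santi [4] classify the valuations in a combinatorial auction by the size of the largest group of interdependent items. Their class $\mathbf{G_k}$ of k-wise dependent valuations is elicited by asking about every bundle of at most k items [4, Theorem 8]. This number of queries cannot be reduced, because it is the dimension of $\mathbf{G_k}$. In particular, $\mathbf{G}_{g(m)}$ is hard to elicit whenever $g(m)\to\infty$ [4, Theorem 11]. Computing an optimal allocation is NP-hard already for $\mathbf{G_2}$ [4, Theorem 6].

For gross substitutes valuations [10], the situation is reversed. An optimal allocation can be computed in polynomial time from value queries, without learning the valuations (see [13]). The valuations themselves, however, are hard to learn. Hajek [7] showed that they form a set of exponential dimension, and Balcan and Harvey [1] showed that they have no good sketches of polynomial size.

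**Motivation.** We ask what happens when both restrictions hold, and the auctioneer wants to learn the whole valuation. For $k=2$, the structure is known from the work of Hirai and Murota [8]: the pairwise dependencies are described by a tree, with $O(m)$ parameters. This is the closest earlier result. For constant $k\ge3$, the tree can change from one bundle to the next. We know of no previous bound better than $O(m^k)$, for either the dimension or the number of queries.

General methods for learning polynomials do not answer the question. Those of [5] require few nonzero coefficients, whereas all coefficients of degree between 1 and k may be nonzero here. Those of [6] give mean-square approximations, whereas we want exact values.

**Summary of results.** We prove that, once such a valuation is known on some of the items, one more item adds only $k^{O(k)}$ degrees of freedom, independently of m (Theorem 1). This gives the dimension bound (Theorem 2) and an elicitor asking $k^{O(k)}m\log m$ queries (Theorem 3). For constant k and gross substitutes, a second elicitor runs in polynomial time (Theorem 4).

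We then show that there is little room for further improvement. Every elicitor needs $2^km/(4k^2)$ queries (Theorem 5). For constant k, the $\Omega(m^k)$ bound returns if the gross substitutes inequality holds only approximately, or if a deterministic elicitor asks only about bundles of constant size (Theorem 6).

**Remark.** All queries are value queries with exact real answers, and the elicitor knows k and the class of the valuation. As in [4], "easy to elicit" refers to the number of queries. Only Theorem 4 bounds the running time. Proofs are in the Appendix.

## 2 k-wise dependent substitutes valuations

Let I be the set of items, with $|I|=m$. We assume $2\le k\le m$, and write $S+a$ and $S-a$ for adding and removing an item.

For $A\subseteq I$, every function $f:2^A\to\mathbb R$ has unique *weights* $w(T)$ such that $f(S)=\sum_{T\subseteq S}w(T)$. This is the hypercube representation of [4]. The *degree* of f is the largest size of a set with nonzero weight. Equivalently, it is the degree of f as a multilinear polynomial in the indicator variables of the items. The class $\mathbf{G_k}$ consists of the valuations $v:2^I\to\mathbb R^+$ of degree at most k with $v(\emptyset)=0$.

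For $b\notin S$, put $\partial_bf(S)=f(S+b)-f(S)$. This operation lowers the degree. For distinct $b,c\notin S$, the *overlap* of b and c at S is
$$H_{bc}(S)=-\partial_b\partial_cf(S)=f(S+b)+f(S+c)-f(S+b+c)-f(S).$$

**Definition 1** *A function f is a substitutes function if, for every S and all distinct items outside S,*
$$H_{bc}(S)\ge0, \tag{1}$$
$$H_{bc}(S)\ge\min\{H_{ab}(S),H_{ac}(S)\}. \tag{2}$$
*It is a twisted substitutes function if $f^X(S)=f(S\triangle X)$ is a substitutes function for some set X. The valuations in $\mathbf{G_k}$ of these two kinds form the classes $\mathbf{S_k}\subseteq\mathbf{SC_k}$.*

Conditions (1) and (2) are the standard local characterization of gross substitutes [15, 13]. Twisting gives the gross substitutes and complements of Sun and Yang [16]. Items on the same side of X are substitutes, and items on opposite sides are complements, as with sweaters and trousers. The elicitor is not told X. We do not assume monotonicity, so costly disposal is allowed.

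Condition (2) says that *the two smallest of the three overlaps are equal*. It is useful to restate it in terms of the sums
$$f(S+a)+f(S+b+c),\quad f(S+b)+f(S+a+c),\quad f(S+c)+f(S+a+b). \tag{3}$$
Each sum plus the overlap of the pair appearing in it gives the same number. So (2) holds exactly when the two largest sums in (3) are equal.

Three closure properties follow directly. Substitutes functions are preserved by:

- fixing items as present or absent;
- complementing all items, which preserves the collection of overlaps and of triples (3);
- adding functions defined on disjoint sets of items, since overlaps between the two sets are zero.

For example, take a hierarchy of nested categories, and sum concave polynomials of degree k in the number of items won from each category. This gives a substitutes function of degree at most k. So does adding arbitrary substitutes functions on disjoint groups of k items.

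## 3 Expressive power of $\mathbf{S_k}$ and $\mathbf{SC_k}$ valuations

Our main structural result bounds the ways in which a known function can be extended to one more item.

**Theorem 1** *Let $A\subset I$, $a\in I\setminus A$ and $f_0:2^A\to\mathbb R$. Consider the twisted substitutes functions of degree at most k on $2^{A+a}$ that agree with $f_0$ on $2^A$. They are covered by $m^{k^{O(k)}}$ affine spaces of functions of degree at most k, each of dimension at most $4^k(k!)^3$.*

The idea is the following. At a fixed bundle S, condition (2) arranges the old items in a tree. The overlaps of a are determined by where it joins this tree, which is a choice of one branch and one real number. There are exponentially many bundles S, and the proof uses the degree bound to tie their choices together.

For the branches, we treat bundles as voters who rank the old items by their overlap with a. A theorem from social choice provides a small committee of items that locates a for most bundles. The degree bound then turns an identity valid for most bundles into one valid for all. For the real numbers, we bound the dimension of any space of low-degree functions whose gradients are parallel at every bundle.

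Both $\mathbf{S_k}$ and $\mathbf{SC_k}$ are finite unions of polyhedra. The *dimension* of such a class is the largest dimension of a convex subset.

**Theorem 2** *The dimensions of $\mathbf{S_k}$ and $\mathbf{SC_k}$ lie between $2^km/(4k^2)$ and $4^k(k!)^3m$. In particular, they are $\Theta(m)$ for constant k.*

## 4 Learning $\mathbf{S_k}$ and $\mathbf{SC_k}$ valuations

Applying Theorem 1 to one item at a time gives our query bound.

**Theorem 3** *There is a deterministic adaptive elicitor, with unrestricted computation, that learns every $v\in\mathbf{SC_k}$ exactly with $k^{O(k)}m\log m$ value queries.*

For constant k and substitutes valuations, extra logarithmic factors suffice to make the computation efficient.

**Theorem 4** *Let k be a constant. There is a randomized elicitor that, for every $v\in\mathbf{S_k}$, outputs the weights of v with probability at least $2/3$. It uses $O(m\log^{k+1}m)$ value queries and polynomially many arithmetic operations and comparisons.*

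## 5 Lower bounds

Theorem 3 is optimal up to a factor $O(\log m)$ for constant k, and an exponential dependence on k is unavoidable.

**Theorem 5** *Suppose that an elicitor, possibly randomized, learns every monotone valuation in $\mathbf{S_k}$ exactly with positive probability. Then it asks at least $2^km/(4k^2)$ value queries in the worst case.*

The construction places one copy of Hajek's code-based family [7] on each group of k items.

The next theorem shows that the improvement over [4] needs both large bundles and the exact form of (2).

**Theorem 6**

*(a) Let $k\le s\le m$. A deterministic elicitor for the monotone valuations in $\mathbf{S_k}$ that asks only about bundles of at most s items needs at least $\binom mk/\binom sk$ queries.*

*(b) Let $\eta>0$. Consider the monotone valuations in $\mathbf{G_k}$ satisfying (1) and $(1+\eta)H_{bc}(S)\ge\min\{H_{ab}(S),H_{ac}(S)\}$ throughout. Learning all of them exactly with positive probability requires $\sum_{j=1}^k\binom mj$ queries in the worst case.*

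## 6 The $\mathbf{S_k}$ hierarchy

Theorems 3 and 5 give the following counterpart of [4, Theorem 13].

**Theorem 7** *For constant k, the value query complexity of eliciting $\mathbf{S_k}$ or $\mathbf{SC_k}$ lies between $\Omega(m)$ and $O(m\log m)$. For $2\le g(m)\le m$, the classes $\mathbf{S}_{g(m)}$ and $\mathbf{SC}_{g(m)}$ are easy to elicit if $g(m)=O(\log m/\log\log m)$. They are hard to elicit if $g(m)/\log m\to\infty$.*

Combined with the known allocation algorithms, this shows that $\mathbf{S}_{g(m)}$ is easy both to elicit and to allocate for $g(m)=O(\log m/\log\log m)$. The class admits costly disposal and, unlike [4, Theorem 7], does not require the merged dependency graph to be a forest.

Two gaps remain open. One is the factor $\log m$ for constant k. The other is whether $k^{O(k)}$ can be replaced by $2^{O(k)}$, which would place the threshold exactly at $g(m)=\Theta(\log m)$.

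## A Appendix

### A.1 Functions of low degree

All functions in this section are defined on $2^A$, for some $A\subseteq I$. A *top set* of a nonzero function f is a set of size $\deg f$ with nonzero weight. The first lemma is standard.

**Lemma 1** *Let $f\not\equiv0$ have degree at most d.*

*(i) f is nonzero on some bundle of at most d items.*

*(ii) If T is a top set and $R\subseteq A\setminus T$, then the function $Y\mapsto f(R\cup Y)$ on $2^T$ has nonzero weight on T.*

*(iii) f is nonzero on at least a $2^{-d}$ fraction of the bundles.*

*Proof.* For (i), take a minimal set with nonzero weight. The weight in (ii) is $\sum_{Z\subseteq R}w(T\cup Z)=w(T)$. Applying (ii) to each R gives (iii). ∎

The next lemma, and the decision tree in Lemma 3, follow the argument of Kothari, Kovacs-Deak, Wang and Yang [11]. That argument builds on [12] and on an idea of Nisan and Smolensky (see [2]). We include proofs because our polynomials may have common zeros.

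**Lemma 2** *Let $q\not\equiv0$ have degree at most d, and let $\mathcal T$ be a family of sets of size at most d. Suppose that for all $T\in\mathcal T$ and $R\subseteq A\setminus T$ there is $Y\subseteq T$ with $q(R\cup Y)=0$. Then some set of at most $2d^3$ items meets every member of $\mathcal T$.*

*Proof.* The members of $\mathcal T$ are nonempty, since $q\not\equiv0$. Let $T_1,\dots,T_s$ be a maximal pairwise disjoint subfamily, and let $S^*$ maximize $|q|$. Choose $B_i\subseteq T_i$ with $q(S^*\triangle B_i)=0$.

Starting from $S^*$, flip each $B_i$ independently with probability y. Let $p(y)$ be the expected value of $q/q(S^*)$ at the resulting bundle. Then p is a polynomial of degree at most d, with $|p|\le1$ on $[0,1]$ and $p'(0)=-s$. Markov's inequality for polynomials gives $s\le2d^2$. The union of the $T_i$ is the required set. ∎

**Lemma 3** *Let $d\ge2$. The pairs $(P,Q)$ of functions of degree at most d with $PQ\equiv0$ can be given labels from a set of size $m^{d^{O(d)}}$, so that $PQ'\equiv0$ whenever $(P,Q)$ and $(P',Q')$ have the same label.*

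*Proof.* We build a decision tree that tests items for membership in a bundle. At each leaf, one of P and Q vanishes identically, and the leaf is marked with its name.

Suppose that neither function vanishes identically on the current subcube. By Lemma 1(ii) and $PQ\equiv0$, Lemma 2 applies on this subcube with $q=Q$ and the top sets of P. Test the resulting $2d^3$ or fewer items. On every branch, the degree of P drops. If P becomes a nonzero constant, then Q vanishes. So the tree has depth at most $2d^4$.

The label is the set of root-to-leaf paths with at most $2d$ answers "present", including their leaf marks. Within one tree, a path is determined by the positions of these answers. So a label contains at most $(2d^4+1)^{2d}$ paths, each chosen from at most $2(2m+1)^{2d^4}$ possibilities. This gives the stated number of labels.

Suppose that two pairs have the same label, and let $|S|\le2d$. Then S follows the same marked path in both trees. Hence $P(S)=P'(S)=0$ or $Q(S)=Q'(S)=0$. So $PQ'$, which has degree at most $2d$, vanishes on all such bundles. By Lemma 1(i), it vanishes identically. ∎

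Call a linear space U of functions *thin* if
$$\partial_bu(S)\,\partial_cu'(S)=\partial_cu(S)\,\partial_bu'(S) \tag{4}$$
for all $u,u'\in U$, all distinct $b,c\in A$, and all $S\subseteq A-b-c$. Thinness is preserved by taking subspaces and by fixing items.

**Lemma 4** *A thin space of functions of degree at most d has dimension at most $D_d=4^d(d!)^3$.*

*Proof.* We use induction on d, and within it on $|A|$. If $d=0$ or $A=\emptyset$, the functions are constant.

Otherwise, for an item c, let $K_c$ be the subspace of functions that vanish whenever c is absent. On $K_c$ we have $u(S+c)=\partial_cu(S)$. So fixing c as present maps $K_c$ injectively onto a thin space of degree at most $d-1$, and $\dim K_c\le D_{d-1}$. Therefore, *deleting an item (fixing it as absent) lowers the dimension of any thin space of degree at most d by at most $D_{d-1}$.*

Pick any c. If $K_c=\{0\}$, deleting c preserves the dimension, and we apply induction on $|A|$. Otherwise take a nonzero $u\in K_c$ and put $q=\partial_cu\not\equiv0$. For $S\subseteq A-b-c$ we have $\partial_bu(S)=0$, so (4) gives
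$$q(S)\,\partial_bu'(S)=0\qquad\text{for all }u'\in U. \tag{5}$$

Let $\mathcal T$ consist of the d-element subsets of $A-c$ that have nonzero weight in some $u'\in U$. Take such T and $u'$, and any $R\subseteq(A-c)\setminus T$. By Lemma 1(ii), $u'(R\cup\cdot)$ is not constant on $2^T$. Hence $\partial_bu'(R\cup Y)\ne0$ for some $Y\subset T$ and $b\in T\setminus Y$. By (5), $q(R\cup Y)=0$.

Lemma 2 now gives a set of at most $2d^3$ items meeting every member of $\mathcal T$. Deleting these items and c leaves a thin space of degree at most $d-1$. Thus
$$\dim U\le(2d^3+1)D_{d-1}+D_{d-1}\le D_d. \qquad∎$$

**Lemma 5** *Let $\mathcal F$ be covered by M affine spaces of functions of degree at most k, each of dimension at most D. Then there are $O(2^k(D+1+\log M))$ bundles whose values determine a member of $\mathcal F$.*

*Proof.* Differences of members of $\mathcal F$ lie in $M^2$ linear spaces, each of dimension at most $N=2D+1$. Fix one such space, and draw bundles independently and uniformly. Let V be the subspace vanishing on the bundles drawn so far. Put $Z=2^{\dim V}$ if $V\ne\{0\}$, and $Z=0$ otherwise.

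While $V\neq\{0\}$, Lemma 1(iii) shows that each draw lowers $\dim V$ with probability at least $2^{-k}$. So each draw multiplies $\mathbb E[Z]$ by at most $1-2^{-k-1}$. After $\lceil2^{k+1}(N+2\ln M)\rceil$ draws, the probability that some nonzero difference vanishes on all of them is at most $M^22^Ne^{-N-2\ln M}<1$. ∎

We also use the following result, which is Theorem 2 of [3] with its constant rounded up. The first bound of this form, with 16 in place of 10, follows from [9].

**Committee theorem.** *Suppose that finitely many voters have strict rankings of finitely many candidates. For every integer $r\ge1$, there is a set J of at most r candidates such that each candidate is ranked above all members of J by less than a $10/r$ fraction of the voters.*

### A.2 Proofs

*Proof (**Proof of Theorem 1**).* Steps 1–3 treat the substitutes extensions of $f_0$, and Step 4 treats twisting.

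For an extension f, write $h_b(S)=H_{ab}(S)$, where $b\in A$ and $S\subseteq A-b$. The overlaps $H_{bc}(S)$ with $b,c\in A$ and $S\subseteq A-b-c$ depend only on $f_0$. All overlaps have degree at most $k-2$. We omit S when it is clear.

*Step 1: signatures.* Put $\varepsilon=4^{-k-1}$ and $r=10/\varepsilon$. For each f we hold two elections. The candidates are the items of A, the voters are the bundles $S\subseteq A$, and candidates are ranked by score, with ties broken in a fixed order.

In the first election, S gives b the score $h_b(S)$ if $b\notin S$, and $-\infty$ otherwise. Let $J_1$ be a committee of at most r items given by the committee theorem. Put
$$t(S)=\max_{b\in J_1\setminus S}h_b(S),$$
where an empty maximum is $-\infty$. In the second election, S gives b the score $h_b(S)$ if $b\notin S$ and $h_b(S)<t(S)$, and $-\infty$ otherwise. Let $J_2$ be the corresponding committee.

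Call a bundle $S\subseteq A-c$ *good for $(f,c)$* if both of the following hold:

- $h_c\le t$;
- if $h_c<t$, then $h_c\le h_e<t$ for some $e\in J_2\setminus S$.

A failure of either condition means that S ranks c above the whole corresponding committee. So, for each c, at most $2\varepsilon2^{|A|}$ bundles $S\subseteq A-c$ are not good.

For distinct $b,c\in J_1\cup J_2$, define functions on $2^{A-b-c}$ by
$$P_{bc}=(h_b-h_c)(h_b-H_{bc}),\qquad Q_{bc}=h_c-H_{bc}.$$
Two of $h_b,h_c,H_{bc}$ are always equal, so $P_{bc}Q_{bc}\equiv0$.

The *signature* of f consists of $J_1$, $J_2$ and the labels of all the pairs $(P_{bc},Q_{bc})$ from Lemma 3, with $d=2k$. Since $r=2^{O(k)}$, there are $m^{k^{O(k)}}$ signatures.

Let f and $f'$ have the same signature, and use primes for quantities belonging to $f'$. For $b,c\in(J_1\cup J_2)\setminus S$,
$$h_b>h_c\quad\Longrightarrow\quad h'_c=H_{bc}=h_c. \tag{6}$$
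Indeed, (2) gives $H_{bc}=h_c$. Hence $P_{bc}(S)\ne0$, and Lemma 3 gives $Q'_{bc}(S)=0$. The same implication holds with f and $f'$ exchanged.

*Step 2: items outside the committees.* We claim the following for every $c\in A$. If S is good for $(f,c)$ and $(f',c)$, and $h_c<t$, then $h'_c=h_c$.

Choose $b\in J_1\setminus S$ with $h_b=t$, and $e\in J_2\setminus S$ with $h_c\le h_e<t$. By (2), $H_{bc}=h_c$. By (6), $h'_e=H_{be}=h_e$. Applying (2) to $f'$ gives
$$h'_b\ge\min\{h'_e,H_{be}\}=h_e\ge h_c=H_{bc}.$$

If $h'_b>H_{bc}$, then (2) forces $h'_c=H_{bc}=h_c$, as claimed.

Otherwise $h'_b=H_{bc}=h_c<h_b$. No $b'\in J_1\setminus S$ can have $h'_{b'}>h'_b$, since (6) with the roles exchanged would give $h_b=h'_b$. Hence $t'=h'_b$, and goodness gives $h'_c\le h'_b$. On the other hand, (2) gives $h'_c\ge\min\{h'_b,H_{bc}\}=h'_b$. So $h'_c=h'_b=h_c$, which proves the claim.

*Step 3: each signature spans a thin space.* Fix an extension $f^*$. For every f with the same signature, put $u_f=\partial_af^*-\partial_af$. This is a function on $2^A$ of degree at most $k-1$, and $\partial_cu_f=h_c-h^*_c$.

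Let f and $f'$ both have this signature, and suppose that S is good for c with respect to all of $f,f',f^*$. If $h_c<t$ for one of the three functions, Step 2 shows that all three have the same $h_c$. Otherwise each has $h_c$ equal to its own t. Therefore
$$\big(\partial_cu_f,\ \partial_cu_{f'}\big)\in\big\{(0,0),\ (t-t^*,\ t'-t^*)\big\}. \tag{7}$$
The set on the right does not depend on c.

Now fix distinct $b,c\in A$, and consider
$$\Delta=\partial_bu_f\,\partial_cu_{f'}-\partial_cu_f\,\partial_bu_{f'}$$
on $2^{A-b-c}$. By (7), $\Delta$ vanishes at every bundle that is good for both items and all three functions. At most $12\varepsilon2^{|A|}$ bundles fail this condition. They form at most a $48\varepsilon=12\cdot4^{-k}$ fraction of $2^{A-b-c}$.

But $\Delta$ has degree at most $2k-4$. If it were nonzero, Lemma 1(iii) would make it nonzero on at least a $16\cdot4^{-k}$ fraction. So $\Delta\equiv0$.

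Identity (4) is bilinear, so the span of the functions $u_f$ is thin. By Lemma 4, its dimension is at most $D_{k-1}$. Finally, $f^*-f$ vanishes when a is absent, and $(f^*-f)(S+a)=u_f(S)$. Thus the affine hull of the extensions with one signature has dimension at most $D_{k-1}\le4^k(k!)^3$.

*Step 4: twisting.* Let f be an extension such that $f^X$ is a substitutes function. By complementing all items, we may assume that $a\notin X$. Twisting is linear and preserves degree. By Steps 1–3, applied to $f_0^X$, it therefore suffices to show that X can be chosen from a list of at most $(m+1)^{2^{k-1}}$ sets depending only on $f_0$.

Join $b,c\in A$ by an edge if $\partial_b\partial_cf_0\not\equiv0$. By (1), the sign of this function tells whether b and c lie on the same side of X. So $f_0$ determines X on each connected component, up to complementation within that component.

Call a component *attached* if it contains an item b with $\partial_a\partial_bf\not\equiv0$. Choose one such b in each attached component, and take overlaps in $f^X$. For uniform $S\subseteq A$, the event "$b\notin S$ and $h_b(S)>0$" has probability at least $2^{1-k}$, by (1) and Lemma 1(iii). These events are disjoint by (2), because overlaps between components vanish on $2^A$. So at most $2^{k-1}$ components are attached.

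If a component C is not attached, then $\partial_b\partial_cf\equiv0$ for all $b\in C$ and $c\in(A+a)\setminus C$. Hence f is the sum of a function of the items in C and a function of the other items. By the closure properties of Section 2, we may complement X within C. We can thus arrange that X omits the first item of every unattached component.

Now X is determined by $f_0$ and by the components whose first item it contains. There are at most $2^{k-1}$ of these, which gives the required list. ∎

*Proof (**Proof of Theorem 2**).* The lower bound is the convex family constructed in the proof of Theorem 5.

For the upper bound, number the items and write $[i]=\{1,\dots,i\}$. Note that the restriction of a twisted substitutes function to $2^{[i]}$ is again one: its twist by $X\cap[i]$ is obtained from $f^X$ by fixing items.

Let $K\subseteq\mathbf{SC_k}$ be convex, and let $K_i$ be its set of restrictions to $2^{[i]}$. The difference $\dim K_i-\dim K_{i-1}$ is the dimension of the fiber of $K_i\to K_{i-1}$ through a relative interior point of $K_i$. This fiber is convex, and Theorem 1 covers it by finitely many affine spaces of dimension at most $4^k(k!)^3$. So its dimension obeys the same bound. Summing over i, with $\dim K_0=0$, proves the theorem. ∎

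*Proof (**Proof of Theorem 3**).* The elicitor starts from $v(\emptyset)=0$. At stage i it knows v on $2^{[i-1]}$. As noted above, the restriction of v to $2^{[i]}$ is one of the extensions covered by Theorem 1.

By Lemma 5, there is a list of $k^{O(k)}\log m$ bundles whose values determine this extension. The list depends only on what the elicitor already knows. It asks these queries and moves to the next stage. There are m stages. ∎

*Proof (**Proof of Theorem 4**).* Number the items in uniformly random order, and order bundles by $\sum_{i\in S}2^i$. Subsets precede supersets, so knowing the weights on an initial segment is equivalent to knowing the values there.

For nonempty T with $|T|\le k$, the *block* of T consists of the bundles $T\cup Y$ with $Y\subseteq[\min T-1]$. It is an interval starting at T. If $|T|<k$, the *children* of T are the bundles $T+c$ with $c<\min T$.

*Predicting a block.* Consider a child $T+c$. Put $a=\min T$, and for $Y\subseteq[c-1]$ put $R=(T-a)\cup Y$. We predict $H_{ac}(R)$ by
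$$\max_{b\in[c-1]\setminus Y}\min\{H_{ab}(R),H_{bc}(R)\},$$
taking 0 for an empty maximum. This yields a prediction of $v(R+a+c)$ that uses only bundles preceding the block of $T+c$.

By (2), no term of the maximum exceeds $H_{ac}(R)$, and the term of b equals $H_{ac}(R)$ if $H_{ab}(R)\ge H_{ac}(R)$. So the prediction can be wrong only when c is the unique maximizer of $H_{ab}(R)$ over $b\in[c]\setminus Y$. Call $T+c$ *hard* if c is this unique maximizer for more than a $2^{-k-2}$ fraction of the sets Y. Singletons are hard by convention.

If $T+c$ is not hard, we can recover the function $Y\mapsto v((T+c)\cup Y)$ from the predictions by Reed's majority decoding [14]. Find its weights in decreasing order of size, starting from size k and subtracting the terms already found. The weight of a set Z is then the alternating sum over any subcube whose free items are Z. At least $3/4$ of these subcubes contain no wrong prediction. So the median over $O(\log m)$ random subcubes is correct, except with any prescribed inverse-polynomial probability. This takes polynomial time and no queries.

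*Counting hard bundles.* Reveal the random order from the last item to the first. Whether T and its ancestors are hard is determined once the items in positions at least $\min T$ are revealed.

Let B be the set of items in the first i positions, where $i<\min T$. For uniform $Y\subseteq B$, the events that different items of $B\setminus Y$ are the unique maximizer are disjoint. An item that would give a hard child if placed in position i has such an event of probability more than $2^{-k-3}$. So at most $2^{k+3}$ items of B would do so.

Since the item in position i is uniform in B, the conditional expected number of hard children of T is at most $2^{k+3}(1+\ln m)$. Call a bundle *reachable* if it and all its ancestors are hard. By induction on size, the expected number of reachable bundles is $O(m\log^{k-1}m)$.

*The elicitor.* It keeps a set E of reachable bundles, closed under taking parents, together with their true weights. Initially E consists of the singletons. In each round it builds a hypothesis $\hat v$ by assigning weights in order:

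- members of E receive their true weights;
- the block of each child $T\notin E$ of a member of E is decoded as above, using the hypothesis built so far;
- the empty set and all sets of more than k items receive weight zero.

The difference $u=v-\hat v$ has degree at most k. By Lemma 1(iii), $O(\log m)$ random queries test whether it vanishes on a given subcube. If $u\equiv0$, the elicitor stops.

Otherwise it finds the first bundle $T^*$ with $u(T^*)\ne0$. This is also the first bundle with a wrong weight, so $|T^*|\le k$. Its largest item is the least i such that $u\not\equiv0$ on $2^{[i]}$, and is found by binary search. Fixing this item as present and repeating among the smaller items finds $T^*$ with $O(\log^2m)$ queries in all.

The bundle $T^*$ lies in a decoded block, say that of T. All data preceding this block were correct, so T is hard unless the decoding failed. The elicitor obtains the weight of T by querying its subsets, and adds T to E.

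There are polynomially many tests and decodings, and we choose their error probabilities to sum to at most $1/10$. If none fails, every round but the last adds a new reachable bundle. By Markov's inequality, with probability at least $9/10$ there are $O(m\log^{k-1}m)$ reachable bundles. Stopping after that many rounds proves the theorem. ∎

*Proof (**Proof of Theorem 5**).* We first show that a class containing a convex set of dimension D requires D queries. Draw the valuation uniformly from a bounded, relatively open part of this set. Fix the random bits of an elicitor that asks fewer than D queries.

Each of the finitely many possible query sequences defines a linear map with a nonzero kernel vector parallel to the set. On any line in that direction, there is at most one valuation for which the elicitor asks this sequence and answers correctly. So the elicitor succeeds with probability zero. Averaging over the random bits gives a valuation on which it succeeds with probability zero.

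Now take k items numbered $1,\dots,k$. Let $\mathcal H$ consist of the bundles for which the bitwise exclusive-or of the item numbers equals 1. The exclusive-or takes at most $2k$ values, each equally often. So $|\mathcal H|\ge2^k/(2k)$. Also $\emptyset\notin\mathcal H$, and distinct members of $\mathcal H$ differ in at least three items. Define
$$f_\theta(S)=|S|\,(2k-|S|)-\theta_S,$$
where $\theta_S\in[0,1]$ for $S\in\mathcal H$, and $\theta_S=0$ otherwise.

For $\theta=0$, all marginal values are at least 1, all overlaps equal 2, and the three sums in (3) are equal. For general θ, marginal values therefore remain nonnegative. Each overlap involves at most one member of $\mathcal H$, so it remains at least 1. Bundles in different sums of (3) differ in at most two items, so at most one sum is lowered, and the two largest remain equal. Thus $f_\theta$ is a monotone substitutes function.

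Add such functions, with independent parameters, on $\lfloor m/k\rfloor\ge m/(2k)$ disjoint groups of k items. The result is a convex family of monotone valuations in $\mathbf{S_k}$, of dimension at least $2^km/(4k^2)$. ∎

*Proof (**Proof of Theorem 6**).* (a) For each set T of k items, let $v_T(S)=|S|-1$ if $T\subseteq S$, and $v_T(S)=|S|$ otherwise. This valuation is monotone and has degree k. Its overlap $H_{bc}(S)$ equals 1 if $\{b,c\}=T\setminus S$, and 0 otherwise. Hence $v_T\in\mathbf{S_k}$.

Run the elicitor on the valuation $|S|$. To exclude $v_T$, it must ask about a bundle containing T. There are $\binom mk$ sets T, and each query contains at most $\binom sk$ of them.

(b) The valuation $|S|(2m-|S|)$ has all marginal values at least 1 and all overlaps equal to 2. Every sufficiently small change to its weights on nonempty sets of at most k items therefore stays in the relaxed class. This gives a convex set of dimension $\sum_{j=1}^k\binom mj$, and the first part of the proof of Theorem 5 applies. ∎

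*Proof (**Proof of Theorem 7**).* The statement for constant k is immediate from Theorems 3 and 5. If $g=O(\log m/\log\log m)$, then $g^{O(g)}=m^{O(1)}$, so the bound of Theorem 3 is polynomial. If $g/\log m\to\infty$ and $g\le m$, the bound $2^gm/(4g^2)$ of Theorem 5 is super-polynomial. ∎
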